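# The Cost of Unrolling: Model Checking Second-Order Hyperproperties on Restricted Acyclic Frames

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Fixpoint Hyper²LTL$_{fp}$ formula can be checked on an acyclic Kripke structure by unrolling the structure into a tree, in time polynomial in the number of states and traces. We study whether restricting the *frame*, that is, the unlabeled transition graph, permits a faster algorithm. We give one formula for which, on every polynomial-time constructible sequence of acyclic structures, model checking a worst-case relabeling takes time $N^{\Omega(1)}$ up to polynomial factors, where $N$ is the number of traces. This bound needs no complexity assumption. Hence a constructible class of frames has polynomial data complexity exactly if its frames carry only polynomially many traces. For arbitrary classes, we show that the same dichotomy is *equivalent* to the hypothesis that E requires circuits of exponential size. Last, we extend our reduction to each alternation level of full Hyper²LTL, and classify all minor-closed restrictions on acyclic frames.

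## 1 Introduction

HyperLTL [4] specifies relations between the traces of a system. Hyper²LTL [1] adds quantification over sets of traces, which allows it to express properties such as common knowledge. Its model checking problem is undecidable, even in the fragment Fixpoint Hyper²LTL$_{fp}$, where every set is a least fixpoint [1,6]. A monitor, however, only has to check the finitely many traces it has recorded [2], and these can be stored in a tree or in an acyclic graph.

Finkbeiner, Frenkel, and Rohde [5] determined the complexity of both cases in the size of the structure. The fixpoint fragment is P-complete on trees and EXP-complete on acyclic structures, and each alternation level of the full logic has a similar exponential gap. Their algorithm for acyclic structures unrolls the input into a tree, and so gives up the compression that the graph provides.

Many shapes lie between trees and arbitrary acyclic graphs. One may bound the width, the depth, or the treewidth, or limit how often paths merge. The reductions of [5] build the graph from the instance, so they leave open whether some such shape compresses superpolynomially and still admits efficient model checking. For HyperLTL such shapes exist. A chain of diamonds carries exponentially many traces, yet a fixed HyperLTL formula translates to monadic second-order logic over the sequence of diamonds, and is thus checked by a finite automaton.

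In this work, we show that the fixpoint fragment behaves differently. Our main result is a reduction that does not choose the graph (Thm. 3). Given *any* acyclic structure with $n$ states and $N$ traces, where $N$ exceeds a fixed polynomial in $n$, it changes only the labels, and a fixed formula then simulates $N^{\Omega(1)}$ steps of a Turing machine. Table 1 lists the consequences. The *capacity* of a frame is the largest number of traces it has under a labeling with one proposition.

| Class of acyclic frames | Fixpoint Hyper²LTL$_{fp}$ |
|---|---|
| Constructible | in P iff the capacity is polynomial (Cor. 5) |
| Arbitrary | this dichotomy holds for all classes iff E requires circuits of exponential size (Thm. 6) |
| Given by a minor-closed graph class | in P if some chain of triangles is excluded, otherwise EXP-complete (Cor. 9) |

*Table 1. Complexity in the size of the structure. The labeling is unrestricted.*

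The difficult case is that of moderately many traces. For example, connect $\log w$ bundles in series, each consisting of $w$ parallel paths with $\log w$ states. This frame has capacity $w^{\log w}$, but a binary counter with one bit per bundle only counts to $w$. We therefore need large digits. The rules that define a fixpoint can compare two traces, but they cannot say that no trace lies between them, so they cannot directly increment such a digit. Most of our proof is spent on recovering this successor relation. We describe the construction in the body of the paper and prove it in the appendix.

**Related Work.** Restrictions on the frame were studied for LTL by Kuhtz and Finkbeiner [13], and for HyperLTL by Bonakdarpour and Finkbeiner [3]. The closest work is [5], whose upper bounds we use and whose acyclic lower bounds we generalize. Sawitzki [16] proved hardness results for inputs represented by ordered binary decision diagrams of bounded width, which is one particular shape.

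Lower bounds that cover every class of large width are known for constraint satisfaction [15] and, under closure and density conditions, for monadic second-order logic [8,12]. They rest on variants of the Exponential Time Hypothesis. We borrow from this line the form of our question, the use of constructible witnesses [12], and the use of labels and nonuniformity [8]. Our counters adapt two classical ideas: repeated squaring, due to Lipton [14], and the use of a known cardinality to certify a negative fact, as in inductive counting [9,17].

## 2 Preliminaries

**Kripke Structures.** A *frame* $F=(S,s_0,\delta)$ has a finite set $S$ of states, an initial state $s_0$, and a transition relation $\delta$ under which every state has a successor. We write $n=|S|$ and assume $n\ge2$. A *sink* is a state whose only successor is itself. The frame is *acyclic* if its only cycles are the self-loops of sinks. All our frames are acyclic.

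A *Kripke structure* $K=(F,L)$ adds a labeling $L:S\to 2^{AP}$, and $\mathit{Traces}(K)$ is the set of label sequences of the infinite paths from $s_0$. A labeling with one proposition is *binary*, and we identify its letters with $0$ and $1$. The *capacity* of $F$ is
$$\mathrm{cap}(F)=\max\{|\mathit{Traces}(F,L)| : L\text{ binary}\}.$$

**Hyper²LTL.** We use the syntax and semantics of [5]. Quantifier-free formulas are LTL formulas over atoms $a_\pi$, for $a\in AP$ and trace variables $\pi$. They are evaluated synchronously on the assigned traces. A formula prefixes them with trace quantifiers $\exists\pi\in X$, $\forall\pi\in X$ and set quantifiers $\exists X$, $\forall X$. Sets range over the subsets of $\mathit{Traces}(K)$, and $\mathfrak G$ denotes $\mathit{Traces}(K)$.

A formula is in $\Sigma_k$-Hyper²LTL if its set quantifiers start with $\exists$ and alternate $k$ times. Trace quantifiers are not counted. The fragment $\Pi_k$-Hyper²LTL is dual.

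We use Kamp's theorem in the following form [7,11]: every first-order sentence over $(\mathbb N,<)$ with unary predicates is equivalent to an LTL formula evaluated at position $0$.

**Fixpoint Hyper²LTL.** In a *fixpoint formula*, sets are introduced only by binders $(X,\curlyvee,\varphi_{fp})$, where $\varphi_{fp}$ is a conjunction of *rules*
$$\forall\pi_1\in X_1\dots\forall\pi_l\in X_l.\ \psi\rightarrow\pi_i\triangleright X.$$
Each $X_j$ is $\mathfrak G$, an earlier set, or $X$, and $\triangleright$ denotes membership. The formula $\psi$ is quantifier-free and may mention earlier trace variables [1, Sec. 5.1]. The binder assigns to $X$ the least set that satisfies the rules.

**Problem Statement.** Let $\mathcal F$ be a class of frames. MC[Fixpoint, $\mathcal F$] is the problem of deciding $K\models\varphi$ for a fixed fixpoint formula $\varphi$ over a fixed set $AP$, given a structure $K$ with frame in $\mathcal F$. Algorithms may behave arbitrarily on other frames. The problem is *in* a complexity class if it is so for every formula, and *hard* if it is so for some formula. We use the same notation for $\Sigma_k$- and $\Pi_k$-Hyper²LTL.

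Algorithms are deterministic multitape Turing machines, and $\mathrm E=\mathrm{DTIME}(2^{O(\ell)})$ for input length $\ell$. The class $\mathcal F$ has *polynomial capacity* if $\mathrm{cap}(F)\le n^{O(1)}$ for $F\in\mathcal F$.

## 3 The Complexity of MC[Fixpoint, $\mathcal F$]

We first restate the upper bound of [5] in terms of capacity, and then prove a lower bound of the same form.

**Observation 1.** We have $\mathrm{cap}(F)\le2^n$, since a trace is determined by its first $n$ letters. For every labeling $L$ we have $|\mathit{Traces}(F,L)|\le\mathrm{cap}(F)^{|AP|}$, since a trace is determined by its projections to the single propositions.

**Lemma 2.** *A fixed fixpoint formula can be checked on $(F,L)$ in time $(n\cdot\mathrm{cap}(F))^{O(1)}$. If $\mathcal F$ has polynomial capacity, then MC[Fixpoint, $\mathcal F$] is in P, and the problems for $\Sigma_k$- and $\Pi_k$-Hyper²LTL are in $\Sigma^p_{k+1}$ and $\Pi^p_{k+1}$.*

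*Proof.* Build the tree of trace prefixes of length at most $n$, storing with each prefix the states in which it can end. Add self-loops at the leaves. The tree has the same traces as $(F,L)$ and at most $n\cdot\mathrm{cap}(F)^{|AP|}$ states. On trees, the three problems are in P, $\Sigma^p_{k+1}$, and $\Pi^p_{k+1}$, respectively [5]. ∎

### 3.1 Lower bound

**Theorem 3.** *For every $A\in\mathrm E$ there are a fixpoint formula $\varphi_A$, a constant $c\ge1$, and a polynomial-time algorithm with the following property. Given an acyclic frame $F$ with $n$ states, a binary labeling $L$, and a word $x\in\{0,1\}^*$ such that*
$$|\mathit{Traces}(F,L)|\ge\bigl(n\,2^{|x|}\bigr)^c,$$
*the algorithm outputs a labeling $L_x$ of the same frame such that $(F,L_x)\models\varphi_A$ iff $x\in A$.*

*Proof (Sketch).* The full proof is in App. A.1. It has three phases.

Phase A cuts the frame into consecutive segments. The word that a trace reads in a segment serves as a digit, and the digits can be chosen independently. The first segment is relabeled so that its successor relation is expressible in LTL. Each later digit has no more values than a counter formed from the digits before it. Such a sequence exists because a segment with many words either supports a large first digit or can be split at a small loss.

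Phase B defines a fixpoint $X$ that yields the successor relation of the later digits. Using the earlier digits as a counter, it measures increasing sequences of words that start at the bottom of the digit, and decreasing sequences that start at the top. The former bound the value of a word from below. Since the number of values is known, the latter bound it from above.

Phase C uses two groups of digits as row and column numbers, and defines the tableau of a Turing machine as a second fixpoint $Y$. ∎

A sequence $(F_j,L_j)_{j\ge2}$ of acyclic structures with binary labelings is *constructible* if its $j$-th member can be computed in time polynomial in $j$. We write $n_j$ and $N_j$ for its numbers of states and traces.

**Theorem 4.** *There are a fixpoint formula $\varphi$ and an $\varepsilon>0$ with the following property. For every constructible sequence, and every algorithm that decides $\varphi$ on all labelings of its frames, there is a constant $b$ such that for every $j$, the algorithm takes at least $N_j^\varepsilon/j^b$ steps on some labeling of $F_j$.*

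*Proof.* Let $A$ contain the words $x$ that start with $1^e0$, for some $e$, and that the $e$-th Turing machine rejects within $2^{|x|}$ steps. Then $A\in\mathrm E$. Take $\varphi=\varphi_A$ and $\varepsilon=1/c$ from Thm. 3.

Fix a sequence and an algorithm. Let $\langle j\rangle$ be a prefix-free code of length $O(\log j)$. Consider the machine $M$ that, on an input $x\in1^*0\langle j\rangle0^*$, computes $(F_j,L_j)$, then computes $L_x$, and runs the algorithm on $(F_j,L_x)$. Let $e$ be the index of $M$.

Fix $j$ and let $\ell=\lfloor\log_2(N_j^\varepsilon/n_j)\rfloor$. If $\ell<|1^e0\langle j\rangle|$, then $N_j^\varepsilon\le j^{O(1)}$ and the claim is trivial. Otherwise, let $x$ be $1^e0\langle j\rangle$ padded with zeros to length $\ell$. The hypothesis of Thm. 3 holds, so $M$ accepts $x$ iff $x\in A$. If $M$ halted on $x$ within $2^\ell$ steps, we would also have that $x\in A$ iff $M$ rejects $x$, a contradiction.

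Thus $M$ takes more than $2^\ell\ge N_j^\varepsilon/(2n_j)$ steps. Since $\ell\le n_j\le j^{O(1)}$, all but $j^{O(1)}$ of them are steps of the algorithm. The claim follows. ∎

A class $\mathcal F$ is *constructible* if near-optimal members can be generated efficiently. Formally, we require a constructible sequence with frames in $\mathcal F$ such that $\mathrm{cap}(F)\le(jN_j)^{O(1)}$ for all $F\in\mathcal F$ with at most $j$ states.

**Corollary 5.** *For a constructible class $\mathcal F$, MC[Fixpoint, $\mathcal F$] is in P iff $\mathcal F$ has polynomial capacity.*

*Proof.* One direction is Lemma 2. Conversely, a polynomial-time algorithm for the formula of Thm. 4 forces $N_j\le j^{O(1)}$. ∎

## 4 The Complexity on Arbitrary Classes of Frames

A frame can contain information that an algorithm can read but that is invisible in the traces. We show that, for this reason, removing constructibility from Cor. 5 amounts exactly to proving a circuit lower bound.

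**Theorem 6.** *The following are equivalent.*

1. *There are $A\in\mathrm E$ and $\eta>0$ such that, for all large $\ell$, deciding $A$ on words of length $\ell$ requires Boolean circuits of size at least $2^{\eta\ell}$.*
2. *There are a fixpoint formula $\varphi$ and constants $\varepsilon,b>0$ such that, for every acyclic frame $F$, every circuit that decides $(F,L)\models\varphi$ from $L$ has size at least $\mathrm{cap}(F)^\varepsilon/n^b$.*
3. *For every class $\mathcal F$ of acyclic frames, MC[Fixpoint, $\mathcal F$] is in P iff $\mathcal F$ has polynomial capacity.*

Statement 1 is the hypothesis under which Impagliazzo and Wigderson proved P = BPP [10].

*Proof.* **1 ⇒ 2.** Apply Thm. 3 to $A$. Given $F$, fix a binary labeling that attains the capacity, and let $\ell=\lfloor\log_2(\mathrm{cap}(F)^{1/c}/n)\rfloor\le n$. If $\ell$ is below the threshold of statement 1, then $\mathrm{cap}(F)\le n^{O(1)}$ and the claim is trivial. Otherwise, the map $x\mapsto L_x$ on words of length $\ell$ has a circuit of size $n^{O(1)}$. A circuit of size $s$ for $\varphi_A$ on $F$ therefore satisfies
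$$s+n^{O(1)}\ge2^{\eta\ell}\ge\mathrm{cap}(F)^{\eta/c}/(2n)^\eta.$$

**2 ⇒ 3.** A polynomial-time algorithm for $\varphi$ on $\mathcal F$ gives a circuit of size $n^{O(1)}$ for every $F\in\mathcal F$. So the capacity is polynomial. The converse is Lemma 2.

**3 ⇒ 1.** Assume that statement 1 fails. We build frames that carry circuits for their own model checking problems.

For $t\ge2$, the chain of $t$ diamonds has initial state $a_0$, sink $a_t$, and transitions $a_{i-1}\to b_i\to a_i$ and $a_{i-1}\to b'_i\to a_i$. For a word $\alpha$, we extend it to a frame $F_{t,\alpha}$. Whenever the $i$-th letter of $\alpha1$ is $1$, we give $a_0$ a new successor, which in turn has $i$ new sinks as its successors. This frame has at most $3t+1+(|\alpha|+2)^2$ states and capacity at least $2^t$. The new successors of $a_0$ are exactly those that lead only to sinks, so $\alpha$ can be read off the frame in polynomial time.

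A trace through the new states is determined by the label of $a_0$ and a pair of letters. Hence the trace set is determined by the *summary* of the labeling, which consists of the labels of the chain and the set of pairs that occur. For fixed $AP$, a summary has $\Theta(t)$ bits, whatever $\alpha$ is.

Let $\varphi_1,\varphi_2,\dots$ enumerate the fixpoint formulas, each with its set $AP$. Let $B_j$ contain the pairs $(i,\text{summary})$, padded by any word in $10^*$, such that $i\le j$ and $\varphi_i$ holds on the summarized trace set. This trace set is generated by a structure with $O(t)$ states, so $B_j\in\mathrm E$ by Lemma 2. Choose a constant $g_j$ such that every pair with $i\le j$ and $t$ diamonds takes fewer than $g_jt$ bits.

Let $\eta=1/(10jg_j)$. By assumption, there are arbitrarily large $\ell$ for which $B_j$ has a circuit of size below $2^{\eta\ell}$ on length $\ell$. Take such an $\ell$, let $t=\lfloor\ell/g_j\rfloor$, and let $\alpha$ describe $j$, $\ell$, and the circuit. If $\ell$ is large enough, then $|\alpha|\le2^{2\eta\ell}$, and the frame $F_j:=F_{t,\alpha}$ has $n_j\le2^{5\eta\ell}\le2^{t/j}$ states. Thus $\mathrm{cap}(F_j)\ge n_j^{\,j}$, and $\mathcal F=\{F_1,F_2,\dots\}$ does not have polynomial capacity.

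Yet each $\varphi_i$ can be checked on $\mathcal F$ in polynomial time. The algorithm extracts $\alpha$. If $j\ge i$, it evaluates the circuit on the padded pair $(i,\text{summary})$. The finitely many frames with $j<i$ are handled by Lemma 2. So statement 3 fails. ∎

## 5 The Complexity of MC[Hyper²LTL, $\mathcal F$]

We now extend the reduction to the full logic. Let $\Sigma^{\mathrm E}_{k+1}$ be the class of languages decided in time $2^{O(\ell)}$ by alternating machines that start existentially and alternate at most $k$ times. Let $\Pi^{\mathrm E}_{k+1}$ be its dual. The classes $\Sigma^{\mathrm{EXP}}_{k+1}$ and $\Pi^{\mathrm{EXP}}_{k+1}$ allow time $2^{\ell^{O(1)}}$.

**Theorem 7.** *Thm. 3 holds for $A\in\Sigma^{\mathrm E}_{k+1}$ with $\varphi_A$ in $\Sigma_k$-Hyper²LTL, and for $A\in\Pi^{\mathrm E}_{k+1}$ with $\varphi_A$ in $\Pi_k$-Hyper²LTL.*

The proof is in App. A.2. It follows that the completeness results of [5] for acyclic structures hold on every constructible sequence with exponentially many traces.

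**Corollary 8.** *Let $\mathcal F$ contain the frames of a constructible sequence with $N_j\ge2^j$. Then model checking on $\mathcal F$ is EXP-complete for fixpoint formulas, $\Sigma^{\mathrm{EXP}}_{k+1}$-complete for $\Sigma_k$-Hyper²LTL, and $\Pi^{\mathrm{EXP}}_{k+1}$-complete for $\Pi_k$-Hyper²LTL.*

*Proof.* The upper bounds hold on all acyclic structures [5]. By padding, the three classes have complete languages in E, $\Sigma^{\mathrm E}_{k+1}$, and $\Pi^{\mathrm E}_{k+1}$. Given $x$, choose $j=O(|x|+1)$ with $2^j\ge(n_j2^{|x|})^c$, and apply Thm. 3 or Thm. 7. ∎

The *chain of $r$ triangles* is the undirected graph formed by the triangles $\{a_{i-1},b_i,a_i\}$ for $1\le i\le r$.

**Corollary 9.** *Let $\mathcal G$ be a minor-closed class of undirected graphs, and let $\mathcal F$ consist of the acyclic frames whose underlying simple graph is in $\mathcal G$. If $\mathcal G$ contains every chain of triangles, then the completeness results of Cor. 8 hold for $\mathcal F$. Otherwise $\mathcal F$ has polynomial capacity, and the three problems are in P, $\Sigma^p_{k+1}$, and $\Pi^p_{k+1}$.*

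*Proof.* In the first case, orient the chain of $j$ triangles by $a_{i-1}\to a_i$ and $a_{i-1}\to b_i\to a_i$, and label exactly the $b_i$ with $1$. The traces are the $2^j$ words $0\{0,10\}^j0^\omega$.

For the second case, suppose that $\mathrm{cap}(F)\ge n^{6r+70}$. Lemma 12 gives $r$ consecutive segments, which share only their end states and each contain two different paths. In each segment, keep the first path, and keep the second from the state where it leaves the first until it next meets a state of the first. The result contracts to a triangle that contains both end states. So $F$ has the chain of $r$ triangles as a minor. If this chain is not in $\mathcal G$, every frame in $\mathcal F$ thus has capacity below $n^{6r+70}$. ∎

## 6 Conclusion

On constructible families of acyclic frames, unrolling is optimal for the fixpoint fragment up to a polynomial. Such a family cannot offer both superpolynomial compression and polynomial-time model checking for all fixpoint formulas. Extending this statement to all families is equivalent to exponential circuit lower bounds for E.

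Our lower bounds concern a worst-case formula and a worst-case labeling, and we have not optimized the exponent $\varepsilon$. It remains to determine which frames allow faster algorithms for particular specifications, such as common knowledge.

## A Appendix: Full Proofs

### A.1 Proof of Theorem 3

Fix an acyclic frame $F$ with $n$ states and a binary labeling $L$.

#### Phase A: Finding the digits

A *node* is a pair $v=(s,\tau)$ of a state and a *time* $\tau=\tau(v)\in[0,n)$. There is an edge $(s,\tau)\to(s',\tau+1)$ whenever $(s,s')\in\delta$ and $s\ne s'$. A state may occur in many nodes, but it occurs at most once on any path.

The *segment* $[u,v]$ is the union of all paths from $u$ to $v$. A path *reads* the labels of its nodes, except the first. Let $w(u,v)$ be the number of distinct words read from $u$ to $v$. The first $B$ of these words in lexicographic order can be listed in time polynomial in $n$ and $B$: traverse their prefix tree depth-first, storing with each prefix the nodes of $[u,v]$ that it reaches. In particular, we can test $w(u,v)\ge B$ in this time.

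A *chain* is a sequence of distinct nodes $v_0,\dots,v_{m+1}$, each reachable from the previous one. We call $[v_i,v_{i+1}]$ *segment $i$*. Every node of segment $i$ other than $v_i$ has a state that comes strictly after the state of $v_i$, and not after the state of $v_{i+1}$, in any topological order of $F$. Relabeling these states therefore does not change the words of the other segments.

**Lemma 10.** *Let $C$ be a set of nodes of $[u,v]$ that contains $u$ and $v$. Suppose that for all $y,z\in C$, the paths from $y$ to $z$ without an inner node in $C$ read at most $\lambda$ words. If $2\le B\le w(u,v)$, then some $z\in C$ satisfies*
$$w(u,z)\ge B\qquad\text{and}\qquad w(z,v)\ge\frac{w(u,v)}{B\lambda|C|^2}.$$

*Proof.* On a path from $u$ to $v$, let $z$ be the first node of $C$ with $w(u,z)\ge B$. It exists and differs from $u$. Let $y$ be the preceding node of $C$ on the path. The word of the path is determined by the pair $(y,z)$, one of fewer than $B$ words from $u$ to $y$, one of at most $\lambda$ words from $y$ to $z$, and a word from $z$ to $v$. Among the nodes $z$ that arise, take one that maximizes $w(z,v)$. ∎

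Taking all nodes as $C$ gives $\lambda|C|^2\le n^4$. For segments with few words this loss is too large. The next lemma gives a loss that does not depend on $n$, unless the segment already supports a simple counter.

A *seed of size $q$* in $[u,v]$ consists of a new binary labeling for the states of its nodes other than $u$, and a set $D$ of times in $(\tau(u),\tau(v)]$. The restrictions to $D$ of the words now read from $u$ to $v$ must satisfy one of two conditions:

- *Binary seed:* $q=2^{|D|}$, and every word in $\{0,1\}^D$ occurs.
- *Unary seed:* $q=|D|$, and for every $\tau\in D$ some restriction has its first $1$ at $\tau$.

**Lemma 11.** *Let $h\ge2$ be a power of two, let $Q=2^h$, and let $w(u,v)\ge Q^{32}$. In time polynomial in $n$ and $Q$, one can find a seed of size $Q$ in $[u,v]$, or a node $z$ with $w(u,z)\ge Q^{16}$ and $w(z,v)\ge Q$.*

*Proof.* All nodes and paths are taken within $[u,v]$. A node is *branching* if it has at least two successors, and a time is branching if it has a branching node. A *window* is an interval of $h$ times strictly between $\tau(u)$ and $\tau(v)$. A path *crosses* the window if it leads from its first time to its last. We use the first case that applies.

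*Case 1: some state occurs at $Q$ different times.* Label this state with $1$ and all others with $0$, and let $D$ be these times. No path visits the state twice, so this is a unary seed.

*Case 2: there are at least $4Q^4$ branching times.* Select one branching node per branching time, and fix a directed spanning tree rooted at $u$. Either $2Q^2$ selected nodes lie on one branch, or $2Q^2$ of them are pairwise incomparable in the tree. To see this, group them by their number of selected ancestors.

In the first situation, extend the branch to a path $P$ from $u$ to $v$, and replace each of the $2Q^2$ nodes by a successor that is not on $P$. In the second, keep the nodes. Either way, we have $2Q^2$ nodes at distinct times after $\tau(u)$, each reachable from $u$ by a path that avoids the others.

Two of these nodes *conflict* if the state of one occurs at the time of the other. Since Case 1 does not apply, any $l$ of them span fewer than $lQ$ conflicts, so one of the $l$ is in fewer than $2Q$ conflicts. Repeatedly choosing such a node and discarding those in conflict with it yields $Q$ nodes without conflicts.

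Label their states with $1$ and all others with $0$, and let $D$ be their times. At each time in $D$, only the chosen node has label $1$. A path that reaches a chosen node while avoiding the others thus has its first $1$ within $D$ at that node. This is a unary seed.

*Case 3: some window is crossed by $Q^2$ node-disjoint paths.* A state lies on at most $h$ of these paths, one for each time. So each path shares a state with fewer than $h^2$ others. Since $h^2\le Q$, we can greedily choose $Q$ paths that share no states. Write the $Q$ words of length $h$ on them, and let $D$ be the window. Each of them extends to a path from $u$ to $v$, so this is a binary seed.

*Case 4: none of the above.* Consider a branching time $\tau$ with $\tau+h<\tau(v)$. By Menger's theorem, some set of fewer than $Q^2$ nodes meets every path that crosses the window $(\tau,\tau+h]$. Let $C$ be the union of these sets with $\{u,v\}$. As $Q\ge4$,
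$$|C|\le2+(4Q^4-1)(Q^2-1)\le Q^7.$$

Consider a path from $y\in C$ to $z\in C$ without an inner node in $C$. If $[\tau(y),\tau(z))$ contains no branching time, the path is unique. Otherwise, let $\tau$ be the first one. The path is determined up to time $\tau$. Moreover $\tau(z)\le\tau+h$, since otherwise the path would have an inner node in $C$ within $(\tau,\tau+h]$. Hence these paths read at most $\lambda=Q$ words. Lemma 10 with $B=Q^{16}$ gives a node $z$ with $w(u,z)\ge Q^{16}$ and $w(z,v)\ge Q^{32-16-1-14}=Q$.

Cases 1 and 2 are carried out as described, and Case 3 uses a maximum flow computation. In Case 4, we find $z$ by testing every node. ∎

From now on, $Q$ is the least number of the form $2^{2^j}$, $j\ge0$, with $Q\ge n$. Note that $Q\le n^2$.

**Lemma 12.** *Let $r\ge1$ and $|\mathit{Traces}(F,L)|\ge n^{6r+70}$. In time polynomial in $n$, one can compute a number $p\ge1$, a chain $v_0,\dots,v_{m+1}$ with $m=p+r-1$, and numbers $q_0,\dots,q_m\ge2$, such that:*

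1. *$v_0=(s_0,0)$, and the state of $v_{m+1}$ is a sink;*
2. *segment $0$ has a seed of size $q_0$, which is computed as well;*
3. *$w(v_i,v_{i+1})\ge q_i=\prod_{j<\min(i,p)}q_j$ for $1\le i\le m$;*
4. *$q_p=\dots=q_m=Q$.*

*Proof.* A trace is determined by the node $v$ at which a path for it reaches a sink, and the word read from $v_0$ to $v$. So some such $v$ has $w(v_0,v)\ge n^{6r+68}$.

Apply Lemma 10 with all nodes as $C$ and $B=Q^{32}\le n^{64}$. This gives a node $v'$ with $w(v_0,v')\ge Q^{32}$ and $w(v',v)\ge n^{6r}$. Apply it $r-1$ more times to the remaining segment, with $B=Q$. Each application loses a factor of at most $n^6$. We obtain a chain from $v'$ to $v$ with $r$ segments, each with at least $Q$ words. All these thresholds are polynomial in $n$, so such nodes can be found by dynamic programming.

It remains to divide $[v_0,v']$. We show the following by induction on $j$, where $Q'=2^{2^j}\le Q$. If $w(v_0,y)\ge Q'^{32}$, then there is a chain from $v_0$ to $y$ in which segment $0$ has a seed of size $q_0$, each later segment $i$ has at least $q_i=q_0\cdots q_{i-1}$ words, and the product of all $q_i$ is $Q'$.

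For $Q'=2$, two of the words differ at some time, and this time gives a binary seed of size $2$. For $Q'>2$, apply Lemma 11. If it returns a seed, one segment suffices. Otherwise it returns $z$ with $w(v_0,z)\ge(\sqrt{Q'})^{32}$ and $w(z,y)\ge\sqrt{Q'}$. We apply the induction hypothesis to $z$ and append the segment $[z,y]$ with the number $\sqrt{Q'}$.

For $y=v'$ and $Q'=Q$, this yields the first $p$ segments. ∎

#### Phase B: Defining the successor relation

**The labeling.** Take the chain of Lemma 12. The proposition $\mathit{bit}$ is given by the seed in segment $0$ and by $L$ elsewhere. We assign *values* in $[0,q_i)$ to words of segment $i$:

- For $i\ge1$, the first $q_i$ words in lexicographic order get the values $0,\dots,q_i-1$. The other words have no value.
- For a binary seed, the value is the number written at the times in $D$, most significant bit first.
- For a unary seed, the value is the number of times in $D$ before the first $1$ within $D$. A word without such a $1$ has no value.

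Phase C will supply two intervals $I_{row},I_{col}$ of indices, and constants $\nu_i\in[0,q_i)$.

Fix a path $R$ from $v_0$ to $v_{m+1}$ through the chain. Label its states with $\mathit{ref}$, the states of $v_0,\dots,v_m$ with $\mathit{cut}$, and the state of $v_{m+1}$ with $\mathit{end}$. Since $R$ repeats no state, we can write arbitrary bits along it. Using a constant number of further propositions, we write on $R$:

- in each segment $i$, words of value $0$, $q_i-1$, and $\nu_i$;
- the set $D$ and the kind of the seed;
- at each $v_i$, whether $i<p$, whether $i\in I_{row}$, and whether $i\in I_{col}$.

This labeling is computable in polynomial time. Let $\rho_0$ be the trace of $R$, and let
$$\chi(\rho,\pi)=\Box\mathit{ref}_\rho\wedge\bigl(\Box\mathit{ref}_\pi\rightarrow\Box(\mathit{end}_\rho\rightarrow\mathit{end}_\pi)\bigr).$$
An infinite path that stays within the states of $R$ visits them in the order of $R$ and ends in its sink. Unless it follows $R$, it skips a state and reaches the sink earlier. Therefore $\rho_0$ is the only trace $\rho$ that satisfies $\forall\pi\in\mathfrak G.\,\chi(\rho,\pi)$.

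A trace is *aligned* if it always agrees with $\rho_0$ on $\mathit{cut}$ and $\mathit{end}$. The $m+1$ states labeled $\mathit{cut}$ can each be visited only once, and only in order. So a path has an aligned trace iff it passes through $v_0,\dots,v_{m+1}$.

An aligned trace $\pi$ is *valid* if its word in every segment $i$ has a value. We call this value the *digit* $d_i(\pi)$. Paths through different segments can be combined freely, so **every tuple in $\prod_i[0,q_i)$ is the digit tuple of a valid trace**.

**A notation for rules.** A *digit formula* is a first-order formula whose quantifiers range over the indices $0,\dots,m$. It may use:

- the order of the indices, and the sets $[0,p)$, $I_{row}$, and $I_{col}$;
- comparisons of $d_i(\pi)$ with $d_i(\pi')$, $0$, $q_i-1$, and $\nu_i$, by $<$, $=$, or $>$;
- the atom $d_0(\pi')=d_0(\pi)+1$.

A *positive condition* is built from digit formulas and atoms $\pi\in X$, for set variables $X$, using $\wedge$, $\vee$, and existential quantifiers over indices and over valid traces.

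**Lemma 13.** *Let $\beta(\pi)$ be a positive condition without free index variables. There is a conjunction of rules, depending only on $\beta$, that for $\rho=\rho_0$ expresses that every valid $\pi$ satisfying $\beta$ belongs to $X$.*

*Proof.* We first express validity and digit formulas in first-order logic over positions. Represent index $i$ by the time $\tau(v_i)$, which is marked by $\mathit{cut}$ on $\rho$. Its word occupies the following times, up to and including the next one marked by $\mathit{cut}$ or $\mathit{end}$.

For $i\ge1$, values are compared lexicographically, and a word has a value iff it is at most the word of value $q_i-1$ on $\rho$. For a binary seed, we use binary comparison and increment on $D$. For a unary seed, we compare the positions of the first $1$ within $D$, and increment means that they are consecutive in $D$. Constants are read from $\rho$. All of this is first-order. By Kamp's theorem, validity and all digit formulas without free index variables are thus expressible by quantifier-free formulas.

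Now distribute the disjunctions in $\beta$ and pull the trace quantifiers to the front. Membership atoms contain no indices. So each disjunct consists of existential trace quantifiers, membership atoms, and a digit formula without free index variables. Each disjunct gives one rule, whose premise also requires validity. An atom $\sigma\in X'$ is expressed by a fresh variable that ranges over $X'$ and equals $\sigma$. ∎

**The set $X$.** For an interval $I$ of indices, let $\mathrm{val}_I(\pi)$ be the mixed-radix number with digits $d_j(\pi)$, $j\in I$, least significant first. For $1\le i\le m-2$, let $I_i=[0,\min(i,p))$ and $c_i(\pi)=\mathrm{val}_{I_i}(\pi)$. By Lemma 12, the counter $c_i$ and the digit $d_i$ have the same range $[0,q_i)$. They can be chosen independently.

The set $X$ stores two kinds of facts about $c_i$ and $d_i$, and the digits after $i$ indicate which fact is meant. For $1\le i\le m-2$, a valid trace whose last nonzero digit has index $i+2$ is of *type $(i,\mathit{lo})$* if its digit $i+1$ is zero, and of *type $(i,\mathit{up})$* otherwise.

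Let $\mathit{Lo}_i(\pi)$ say that $X$ contains a trace of type $(i,\mathit{lo})$ that agrees with $\pi$ on the digits $0,\dots,i$. Define $\mathit{Up}_i(\pi)$ in the same way for type $(i,\mathit{up})$. The intended meanings are
$$\mathit{Lo}_i(\pi)\iff1\le c_i(\pi)\le d_i(\pi)+1,\qquad\qquad\mathit{Up}_i(\pi)\iff d_i(\pi)\le c_i(\pi).\tag{$*$}$$

Let $\mathit{Step}_0(\pi,\pi')$ be the atom $d_0(\pi')=d_0(\pi)+1$. For $1\le i\le m-2$, let
$$\begin{aligned}\mathit{Step}_i(\pi,\pi')=\ &d_i(\pi)<d_i(\pi')\wedge\exists\sigma,\sigma'.\ \mathit{Lo}_i(\sigma)\wedge\mathit{Up}_i(\sigma')\wedge c_i(\sigma)=c_i(\sigma')\\&\wedge\ d_i(\sigma)=d_i(\pi)\wedge d_i(\sigma')=d_i(\pi').\end{aligned}$$

For an interval $I\subseteq[0,m-2]$, let $\mathit{Next}_I(\pi,\pi')$ say that there is $j\in I$ such that:

- $\mathit{Step}_j(\pi,\pi')$ holds;
- the digits in $I$ below $j$ are maximal in $\pi$ and zero in $\pi'$;
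- the digits in $I$ above $j$ agree.

For the intervals $I_i$, $I_{row}$, and $I_{col}$, all of these are positive conditions. The index $i$ is a variable in them, so they do not depend on $F$. The rules $\varphi_X$ add a valid trace $\pi$ to $X$ if one of the following holds for some $i$.

**(L)** $\pi$ is of type $(i,\mathit{lo})$, and
$$\exists\sigma.\ \mathit{Next}_{I_i}(\sigma,\pi)\wedge\bigl(c_i(\sigma)=0\vee(\mathit{Lo}_i(\sigma)\wedge d_i(\sigma)<d_i(\pi))\bigr).$$

**(U)** $\pi$ is of type $(i,\mathit{up})$, and
$$c_i(\pi)=q_i-1\ \vee\ \exists\sigma.\ \mathit{Next}_{I_i}(\pi,\sigma)\wedge\mathit{Up}_i(\sigma)\wedge d_i(\pi)<d_i(\sigma).$$

Here $c_i(\pi)=q_i-1$ is the digit formula saying that all digits in $I_i$ are maximal.

**Lemma 14.** *Let $\rho=\rho_0$, and let $X$ be the least set that satisfies $\varphi_X$. For valid $\pi,\pi'$ and $I\subseteq[0,m-2]$, the condition $\mathit{Next}_I(\pi,\pi')$ holds iff $\mathrm{val}_I(\pi')=\mathrm{val}_I(\pi)+1$.*

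*Proof.* *Soundness.* We show by induction over the fixpoint iterations that the implications from left to right in $(*)$ hold. Suppose they hold for the current set. For $i\ge1$, the witnesses of $\mathit{Step}_i(\pi,\pi')$ give
$$d_i(\pi)<d_i(\pi')\le c_i(\sigma')=c_i(\sigma)\le d_i(\pi)+1.$$
So every $\mathit{Step}_i$ implies $d_i(\pi')=d_i(\pi)+1$, and every $\mathit{Next}_I$ implies an increment by one.

If (L) adds $\pi$, then $c_i(\pi)=c_i(\sigma)+1\ge1$. Either $c_i(\pi)=1$, or $c_i(\pi)\le d_i(\sigma)+2\le d_i(\pi)+1$. If (U) adds $\pi$, then either $d_i(\pi)\le q_i-1=c_i(\pi)$ by validity, or $d_i(\pi)\le d_i(\sigma)-1\le c_i(\sigma)-1=c_i(\pi)$. So both implications are preserved.

*Completeness.* We show by induction on $i$ that $d_i(\pi')=d_i(\pi)+1$ implies $\mathit{Step}_i(\pi,\pi')$. This is immediate for $i=0$. For $i\ge1$, the induction hypothesis shows that $\mathit{Next}_{I_i}$ holds for every increment of $c_i$. We derive the implications from right to left in $(*)$. They depend only on the digits $0,\dots,i$, so we may assume that $\pi$ has the required type.

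For $\mathit{Lo}_i$, use induction on $c_i(\pi)$. If $c_i(\pi)=1$, then (L) applies with $c_i(\sigma)=0$. If $2\le c_i(\pi)\le d_i(\pi)+1$, take $\sigma$ with counter $c_i(\pi)-1$ and digit $d_i(\pi)-1$. It satisfies $\mathit{Lo}_i$, so (L) applies.

For $\mathit{Up}_i$, use downward induction on $c_i(\pi)$. If $c_i(\pi)=q_i-1$, then (U) applies directly. If $d_i(\pi)\le c_i(\pi)<q_i-1$, take $\sigma$ with counter $c_i(\pi)+1$ and digit $d_i(\pi)+1$. It satisfies $\mathit{Up}_i$, so (U) applies.

Finally, if $d_i(\pi')=d_i(\pi)+1$, then witnesses $\sigma,\sigma'$ with counter value $d_i(\pi')$ establish $\mathit{Step}_i(\pi,\pi')$. The claim for $\mathit{Next}_I$ follows. ∎

#### Phase C: Simulating the machine

Let $A\in\mathrm E$. For a word $x$, let $\nu$ be the number with binary representation $1x$. There are a deterministic one-tape machine $M$ and a constant $\kappa\ge1$ such that $M$, on input $1^\nu$, decides $x\in A$ within $2^{\kappa(|x|+1)}$ steps. We assume that $M$ never moves left of its starting cell, and that halting configurations repeat.

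Let $\Gamma$ contain the tape symbols, the pairs of a state and a tape symbol, and a border symbol $\#$. Fix $\gamma\ge2$ with $2^\gamma\ge|\Gamma|$. Let $r'$ be least with $n^{r'}\ge2^{\kappa(|x|+1)+2}$, and let $r=2r'+\gamma$. Then
$$n^{6r+70}\le n^{82+6\gamma}\cdot2^{12\kappa|x|+12\kappa+24}\le\bigl(n2^{|x|}\bigr)^c\qquad\text{for }c=106+6\gamma+12\kappa.$$
So Lemma 12 applies under the hypothesis of Thm. 3.

Let $I_{row}=[p,p+r')$ and $I_{col}=[p+r',p+2r')$. Both lie within $[0,m-2]$. They give each valid trace a row and a column in $[0,T)$, where $T=Q^{r'}\ge4\cdot2^{\kappa(|x|+1)}$. The zero pattern of the last $\gamma$ digits encodes a symbol $\mathrm{sym}(\pi)\in\Gamma$, under a fixed surjection from the patterns onto $\Gamma$. Let the $\nu_i$ for $i\in I_{col}$ be the base-$Q$ digits of $\nu$, and let the other $\nu_i$ be $0$. The labeling of phase B with these choices is $L_x$.

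Consider the $T\times T$ tableau of $M$. Columns $0$ and $T-1$ hold $\#$. Row $0$ has the input in columns $1,\dots,\nu$ and the head in column $1$. Every other entry is a fixed function $f$ of the three entries above it. By the choice of $T$, the machine halts inside the tableau and never reaches the border.

The rules $\varphi_Y$ add a valid trace $\pi$ to $Y$ in three cases:

1. The column of $\pi$ is $0$ or $T-1$, and $\mathrm{sym}(\pi)=\#$.
2. The row of $\pi$ is $0$, its column is neither $0$ nor $T-1$, and $\mathrm{sym}(\pi)$ is the initial entry of that column.
3. There are $\sigma_{-1},\sigma_0,\sigma_1\in Y$ in the row before $\pi$, such that the column of $\sigma_j$ is that of $\pi$ plus $j$, and $\mathrm{sym}(\pi)=f(\mathrm{sym}(\sigma_{-1}),\mathrm{sym}(\sigma_0),\mathrm{sym}(\sigma_1))$.

These are positive conditions. Case 3 uses $\mathit{Next}_{I_{row}}$ and $\mathit{Next}_{I_{col}}$. In case 2, comparing the column with $\nu$ is a digit formula. The column is $1$ iff it is the successor of column $0$, and it exceeds $1$ iff some nonzero column is smaller.

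By Lemma 14 and induction on the rows, the least set $Y$ consists of exactly the valid traces whose symbol is the tableau entry at their row and column. Let $\psi_{acc}(\rho,\sigma)$ be a quantifier-free formula saying that $\sigma$ is valid and that its symbol contains the accepting state. We define
$$\varphi_A=\exists\rho\in\mathfrak G.\ (X,\curlyvee,\varphi_X).\ (Y,\curlyvee,\varphi_Y).\ \exists\sigma\in Y.\ \forall\pi\in\mathfrak G.\ \chi(\rho,\pi)\wedge\psi_{acc}(\rho,\sigma).$$

By Lemma 13, this is a fixpoint formula that depends only on $M$. Because of $\chi$, the only possible witness for $\rho$ is $\rho_0$. For this witness, the formula holds iff the tableau contains the accepting state. Hence $(F,L_x)\models\varphi_A$ iff $x\in A$. ∎

### A.2 Proof of Theorem 7

Let $A\in\Sigma^{\mathrm E}_{k+1}$. Then $x\in A$ iff
$$\exists\alpha_1\forall\alpha_2\dots\mathbb Q\alpha_{k+1}.\ M\text{ accepts}.$$
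Here the $\alpha_i$ are bit strings that list the choices made in each alternation block. The machine $M$ is as in phase C, but finds the $\alpha_i$ on additional tracks of its tape, in columns $1,\dots,T-2$. It halts within its time bound for all contents of these tracks.

We use the labeling of App. A.1. A set $Z_i$ represents the string $\alpha_i$ whose $j$-th bit is $1$ iff $Z_i$ contains a valid trace in column $j$. We adapt case 2 of $\varphi_Y$ so that it reads these bits, using trace quantifiers over $Z_i$.

Let $\mathit{closed}$ be the conjunction of $\varphi_X$ and the adapted $\varphi_Y$. Its premises are still positive in $X$ and $Y$. So for $\rho=\rho_0$ and fixed $Z_1,\dots,Z_{k+1}$, there is a least pair $(X,Y)$ that satisfies it, and this $Y$ describes the tableau. Consider
$$\exists\rho\in\mathfrak G.\ \exists Z_1.\forall Z_2\dots\mathbb QZ_{k+1}.\ \mathbb QX.\ \mathbb QY.\ \bigl(\forall\pi\in\mathfrak G.\,\chi(\rho,\pi)\bigr)\wedge\theta,$$
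where $\theta$ depends on the last quantifier:

- If $\mathbb Q=\forall$, then $\theta$ says that if $\mathit{closed}$ holds, $Y$ contains a valid trace whose symbol has the accepting state.
- If $\mathbb Q=\exists$, then $\theta$ says that $\mathit{closed}$ holds and $Y$ contains no valid trace whose symbol has the rejecting state.

Every closed pair contains the least one. So in both cases, $\mathbb QX.\mathbb QY.\,\theta$ holds iff $M$ accepts.

It remains to obtain prenex form. We may restrict all set quantifiers to nonempty sets: the least $X$ and $Y$ are nonempty, and adding a trace in column $0$ to $Z_i$ does not change $\alpha_i$. We impose this restriction by following each set quantifier with a vacuous trace quantifier of the same kind over that set. Quantifiers over nonempty sets can be pulled out of Boolean connectives, so we obtain a formula in $\Sigma_k$-Hyper²LTL.

For $A\in\Pi^{\mathrm E}_{k+1}$, take the formula for the complement of $A$, dualize its quantifiers, and negate its quantifier-free part. ∎
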